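# Condensation in Penalized Likelihood: Neural Density Estimation Is Minimax Optimal in Dimension Four and Memorizes the Sample in Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what roughness-penalized maximum likelihood estimates when the penalty is too weak to bound the likelihood. This is the case for the Laplacian penalty in every dimension from four upward, the setting for which the neural estimator NeuroPMD was designed. We study deep sinusoidal networks of unrestricted width, trained to convergence with vanishing weight decay, and their basis expansion counterpart. In dimension four, for a suitable penalty strength $\tau$, both converge to the same density. It has a pole at each of the $n$ observations, yet it attains the minimax Hellinger rate without logarithmic loss. For $\tau<1/(64\pi^2n)$, part of the mass condenses onto a set of vanishing volume. In dimensions five and above, the networks converge to the empirical measure for every $\tau$. For the basis expansion we find the resolution at which this memorization begins and the exact limiting total variation error. The results hold on every closed connected manifold and extend to penalties of every order.

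## 1 Introduction

Let $x_1,\dots,x_n$ be an iid sample from a density $f_0$ on a closed Riemannian manifold $\Omega$ of dimension $p$. A standard estimator of $\log f_0$ maximizes

$$
\frac1n\sum_{i=1}^n v(x_i)-\int_\Omega e^{v}\,d\omega-\tau\int_\Omega(\Delta v)^2\,d\omega . \tag{1}
$$

Motivated by brain connectivity data, Consagra, Gu and Zhang (2025) maximize (1) over deep sinusoidal networks fed with Laplace–Beltrami eigenfunctions. Their method, NeuroPMD, targets product manifolds with $p\ge4$, and they recommend networks in or near the over-parameterized regime. It performs well on $\mathbb T^4$ and $\mathbb S^2\times\mathbb S^2$. They give no statistical guarantee, but observe that training is stable once $\tau$ is large enough to keep the likelihood from blowing up.

When $p\ge4$, however, (1) is unbounded over smooth functions for every $\tau$. A growing network therefore has no classical estimator to approximate. This work asks what such a network converges to, and whether the limit is a good estimator.

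### 1.1 Related Work

Penalized likelihood density estimation goes back to Good and Gaskins (1971) and Silverman (1982). For a penalty of order $m$, the function space theory (Silverman, 1982; Gu and Qiu, 1993) relies on continuity of point evaluation, which means $p<2m$. The methods of Ferraccioli et al. (2021) and Arnone et al. (2022) on planar domains and surfaces lie in this range. Sieve analyses instead limit the size of the model (Barron and Sheu, 1991). Similarly, guarantees for likelihood-trained networks tune a norm bound or the network size to $n$, and lose logarithmic factors (Domingo-Enrich et al., 2021; Yara and Terada, 2026).

In regression, a weak Laplacian penalty produces spikes at the data (Nadler, Srebro and Zhou, 2009). Remedies include discretizing on a graph (Green, Balakrishnan and Tibshirani, 2021) and treating labels as point sources (Calder et al., 2020). Spikes can also be harmless (Haas et al., 2023). In density estimation they compete for a fixed total mass, and we show that this produces analogues of the benign, tempered and catastrophic overfitting of Mallinar et al. (2022).

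The closest mathematical antecedent is the equation $-\Delta u+e^u=\mu$. Vázquez (1983) found that in the plane it tolerates atoms of mass at most $4\pi$, and that approximation schemes discard the excess. In higher dimensions it tolerates no positive atoms (Brezis, Marcus and Ponce, 2007). For $m=1$, the threshold in our Theorem 1 is his. That theory uses the maximum principle, which fails for $\Delta^2$, and it does not address random data or networks.

### 1.2 Our Contribution

For the objective (1), we establish the following picture.

| Regime | Limit of trained networks | Statistical behavior |
|---|---|---|
| $p\le3$ | Silverman's estimator | Classical |
| $p=4$, $\tau\ge Cn^{-1/2}$ | A density with $n$ poles, the same for every architecture | Minimax optimal for tuned $\tau$ |
| $p=4$, $\tau<1/(64\pi^2n)$ | Mass at least $1-64\pi^2n\tau$ condenses | Total variation error at least this mass |
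| $p\ge5$, any $\tau$ | The empirical measure | Total variation error tends to one |

The risk bound in dimension four places no upper bound on the width and no lower bound on the weight decay. To our knowledge, it is the first optimality theorem for Silverman's estimator, at unlimited resolution, outside the range $p<2m$. In higher dimensions we show that the basis expansion estimator is asymptotically an explicit mixture of the truth and of spikes at the data.

Section 2 sets up the problem and Section 3 states the theorems. Section 4 discusses computation and tuning, and Section 5 concludes. All proofs are in Supplemental Section S1.

## 2 Background and Models

### 2.1 Geometric Preliminaries

Let $\Omega$ be smooth, closed and connected, with volume measure $\omega$, total volume $V$ and distance $d=d(x,y)$. Integrals are against $\omega$, and $\bar v$ is the mean of $v$. Let $-\Delta\phi_j=\lambda_j\phi_j$ with $\{\phi_j\}$ an orthonormal basis, and put

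$$
|v|_s^2=\sum_{\lambda_j>0}\lambda_j^s\langle v,\phi_j\rangle^2,\qquad \|v\|_{H^s}^2=\sum_j(1+\lambda_j)^s\langle v,\phi_j\rangle^2 .
$$

Let $\Pi_\Lambda$ be the projection onto $E_\Lambda=\operatorname{span}\{\phi_j:\lambda_j\le\Lambda^2\}$, and let $P_t=e^{t\Delta}$. An operator and its kernel share a symbol. We use four known facts, uniform in $x,y\in\Omega$, $0<t\le1$ and $\Lambda\ge1$.

- **(G1)** $P_t(x,y)\le Ct^{-p/2}e^{-cd^2/t}$ and $P_t(x,y)=(4\pi t)^{-p/2}\{e^{-d^2/4t}+O(t)\}$ (Chavel, 1984; Li and Yau, 1986).
- **(G2)** $\Pi_\Lambda(x,y)=(2\pi)^{-p}\int_{|\xi|\le\Lambda}\cos(\xi_1\,d(x,y))\,d\xi+O(\Lambda^{p-1}+\Lambda^{p+1}d^2)$ (Hörmander, 1968, Theorem 4.4; see Canzani and Hanin, 2015, Section 1.2).
- **(G3)** For $F\in C_c^\infty(0,1)$ and every large integer $M$, the kernel of $F(\sqrt{-\Delta}/\Lambda)$ is bounded by $C_M\|F\|_{C^M}\Lambda^p(1+\Lambda d)^{-M}$ (Kerkyacharian and Petrushev, 2015, Theorem 3.1).
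- **(G4)** $H^{p/4}\subset L^4$, and for every $q$ the integral $\int e^{q|v|}$ is bounded on bounded subsets of $H^{p/2}$ (the Sobolev and Trudinger inequalities; Strichartz, 1972).

### 2.2 Statistical Model and Problem Formulation

Fix a real order $m>0$ and put $A=(-\Delta)^m$. Let $\mu_n$ be the empirical measure of the sample, whose points are almost surely distinct. The objective and its score are

$$
\mathcal L(v)=\langle\mu_n,v\rangle-\int e^v-\tau|v|_m^2,\qquad S(v)=\mu_n-e^v-2\tau Av .
$$

The case $m=2$ is (1). We call $p=2m$ the *critical dimension*. Errors are measured by $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $d_{TV}(f,g)=\frac12\int|f-g|$.

**Basis expansion.** On $E_\Lambda$ the objective is strictly concave and tends to $-\infty$ at infinity. Its unique maximizer $v_\Lambda$ satisfies $\Pi_\Lambda S(v_\Lambda)=0$, so $f_\Lambda=e^{v_\Lambda}$ is a density. On a product manifold this is the tensor product basis estimator, truncated by total frequency.

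**Neural field.** Fix a depth $L\ge2$ and an encoder $\eta:\Omega\to\mathbb R^K$. With arbitrary hidden widths, define

$$
h^{(0)}=\eta(x),\qquad h^{(l)}=\sin(W^{(l)}h^{(l-1)}+b^{(l)})\quad(1\le l<L),\qquad v_\theta=W^{(L)}h^{(L-1)}+b^{(L)},
$$

and $f_\theta=e^{v_\theta}$. This is the NeuroPMD architecture with an output bias.

We assume that $\eta$ is a smooth embedding. On products of circles and spheres this holds whenever $\eta$ contains the degree one harmonics of each factor. In general it holds when $\eta$ contains enough of the first eigenfunctions (Bates, 2014). A random encoder is treated conditionally on its draw.

To make maximizers exist, we add a weight decay $\varepsilon>0$ that will tend to zero:

$$
\mathcal L_\varepsilon(\theta)=\mathcal L(v_\theta)-\varepsilon\|\theta\|^2,\qquad\|\theta\|^2=\sum_{l=1}^L\|W^{(l)}\|_F^2 .
$$

To *append a path* is to add one neuron to each hidden layer, chained from the encoder to the output and not connected to the old neurons. We call a network **$\varepsilon$-trained** if

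- **(T1)** $\mathcal L_\varepsilon(\theta)\ge\mathcal L(-\log V)$, the value of the uniform density;
- **(T2)** the gradient of $\mathcal L_\varepsilon$ with respect to the output layer vanishes;
- **(T3)** no appended path increases $\mathcal L_\varepsilon$ by more than $\varepsilon$.

Global maximizers of every sufficiently large width are $\varepsilon$-trained, but global optimality is not required (Section 4.1).

## 3 Limits of Penalized Likelihood Estimators

### 3.1 The Condensation Threshold

Define

$$
\kappa=2(4\pi)^m\,\Gamma(m+1),\qquad\text{so that }\kappa=64\pi^2\text{ when }m=2 .
$$

In the critical dimension the objective has no maximizer, but its score equation may still have a solution.

**Theorem 1.** *Let $p=2m$, and fix the sample and $\tau>0$.*

*(a) As $\Lambda\to\infty$, every weak limit point of $f_\Lambda\omega$ has the form $f_*\omega+(1-\kappa n\tau)_+\,\mu_n$ with $f_*\in L^1$.*

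*(b) The equation*

$$
2\tau Av+e^v=\mu_n \tag{2}
$$

*has a distributional solution with $v,e^v\in L^1$ if and only if $\kappa n\tau\ge1$.*

*(c) If $\kappa n\tau>1$, the solution is unique. The density $f_\infty=e^v$ is the $L^1$ limit of $f_\Lambda$, and*

$$
f_\infty(x)\asymp\prod_{i=1}^n d(x,x_i)^{-\gamma},\qquad\gamma=\frac{p}{\kappa n\tau}.
$$

We call $f_\infty$ the *renormalized estimator*.

### 3.2 Limits of the Neural Field

**Theorem 2.** *Fix the sample and $\tau>0$. Let $\theta=\theta(\varepsilon)$ be any $\varepsilon$-trained networks, and let $\varepsilon\to0$. The constants $a,c,C,\varepsilon_0>0$ below depend only on $\Omega,m,\eta,L$.*

*(a) If $p<2m$, then $v_\theta$ converges uniformly to the maximizer of $\mathcal L$ on $H^m$.*

*(b) If $p=2m$ and $n\tau^2\ge C$, then $f_\theta\to f_\infty$ in $L^1$. If $p=2m$ and $\tau$ is arbitrary, every sequence $\varepsilon\to0$ has a subsequence along which $f_\theta$ converges almost everywhere. The mass lost by any such limit $f_*$ satisfies*

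$$
1-\kappa n\tau\ \le\ 1-\int f_*\ \le\ \frac C{n\tau}. \tag{3}
$$

*(c) If $p>2m$, then $f_\theta\omega\to\mu_n$ weakly. If moreover $\tau\le1$ and $\varepsilon\le\varepsilon_0$, then $f_\theta$ puts mass at least $1-C\sqrt n\,\varepsilon^c$ within distance $\varepsilon^a$ of the sample.*

Part (c) is uniform in the sample. Hence, for a large enough constant $C_0$, the choice $\varepsilon\le n^{-C_0}$ gives $d_{TV}(f_\theta,f_0)\to1$ as $n\to\infty$, for every $f_0$ and every choice of $\tau\le1$.

### 3.3 Minimax Optimality in the Critical Dimension

The same training regime is optimal when $p=2m$. Let $\mathcal F(s,B)$ be the set of densities $f$ with $\|\log(Vf)\|_{H^s}\le B$. For $s=m$, its members need not be bounded above or away from zero.

**Theorem 3.** *Let $p=2m$, $s\in[m,2m]$ and $B>0$. There are constants $T_0,C_0$ with the following property. For fixed $T\ge T_0$, put $\tau=Tn^{-m/(s+m)}$. Then for all large $n$, every $\varepsilon\in(0,n^{-C_0}]$ and every measurable choice of an $\varepsilon$-trained network,*

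$$
\sup_{f_0\in\mathcal F(s,B)}\mathbb E\,d_H^2(f_\theta,f_0)\le Cn^{-2s/(2s+p)},
$$

*where $C$ does not depend on $n$, $\varepsilon$ or the widths. The same bound holds for $f_\Lambda$, uniformly in $n^{1/p}\le\Lambda\le\infty$. Every estimator has maximal risk at least $cn^{-2s/(2s+p)}$.*

For (1) on $\mathbb T^4$ or $\mathbb S^2\times\mathbb S^2$, the rate ranges from $n^{-1/2}$ at $s=2$ to $n^{-2/3}$ at $s=4$.

### 3.4 Memorization Above the Critical Dimension

When $p>2m$, the resolution must be limited. Define

$$
g=(2\pi)^{-p}\int_{|\xi|\le\Lambda}|\xi|^{-2m}d\xi\asymp\Lambda^{p-2m},\qquad h=\frac g{2n\tau},\qquad h^*=\log\frac{\Lambda^p}n .
$$

Here $h$ is the height of the log-density spike that the penalty permits at an observation. The height $h^*$ is that at which a spike of width $1/\Lambda$ holds mass $1/n$.

**Theorem 4.** *Let $p>2m$ and let $f_0$ be smooth and positive. Suppose that, as $n\to\infty$, we have $\tau\to0$, $\Lambda^p\ge n^{1+c_0}$ for some $c_0>0$, and $h/h^*\to\rho\in(0,\infty)$. Put*

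$$
\beta=\Big(1-\frac1\rho\Big)_+,\qquad\sigma^2=\frac{p-2m}{p(p-2m+2)},\qquad t=\frac1{2\sigma^2\Lambda^2\min(h,h^*)} .
$$

*Then*

$$
\mathbb E\,\big\|f_\Lambda-(1-\beta)f_0-\beta P_t\mu_n\big\|_{1}\to0,\qquad d_{TV}(f_\Lambda,f_0)\to\beta\ \text{ in probability}.
$$

Under these assumptions the estimator has polynomially more parameters than observations, and it is consistent exactly when $\rho\le1$.

## 4 Estimation and Computational Details

### 4.1 Attaining the Training Condition

**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$ and $N_\varepsilon=C\varepsilon^{-1}\log(1/\varepsilon)$.*

*(a) For each $H$, $\mathcal L_\varepsilon$ has a maximizer among networks with all hidden widths equal to $H$. For all but at most $N_\varepsilon$ values of $H$, every such maximizer is $\varepsilon$-trained.*

*(b) Start from any network satisfying (T1). Alternately solve the concave problem for the output layer and append a path that gains more than $\varepsilon$. This procedure stops after at most $N_\varepsilon$ paths, at an $\varepsilon$-trained network.*

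The procedure in (b) is the incremental scheme for convex neural networks (Bengio et al., 2005; Bach, 2017), applied to paths.

### 4.2 Hyperparameter Selection

The $\mathbb T^4$ experiment of Consagra, Gu and Zhang has $n=10^5$, so the threshold $1/(64\pi^2n)$ is about $1.6\times10^{-8}$. Their grid for $\tau$ starts at $10^{-5}$, well above it.

For $p\ge5$, tuning $\tau$ cannot prevent a fully trained wide network from memorizing. One must either limit its resolution or raise the order of the penalty. By Theorems 2 and 3, the smallest order that works at unlimited resolution is exactly $m=p/2$.

## 5 Conclusion

Penalized likelihood remains a well-defined and optimal method in the critical dimension, even though its objective is unbounded there. Above that dimension it memorizes the sample unless the resolution is limited.

Two questions remain open. Our network results concern $\varepsilon$-trained networks, and we do not show that stochastic gradient ascent at a fixed width reaches one. Also, the exact threshold $1/(\kappa n)$ is proved in both directions for equation (2) and for the basis expansion. For networks with $1/(\kappa n)\le\tau<Cn^{-1/2}$ we prove only the upper bound in (3).

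---

# SUPPLEMENTAL MATERIAL

## S1 Proofs

Write

$$
G_\Lambda(x,y)=\sum_{0<\lambda_j\le\Lambda^2}\lambda_j^{-m}\phi_j(x)\phi_j(y),\qquad G=G_\infty,\qquad D(f,f')=\int(f-f')\log\frac f{f'} .
$$

Recall that $d_H^2\le\min(D,2)$. By Jensen's inequality, every log-density satisfies $\bar v\le-\log V$.

### S1.1 The Green Function in the Critical Dimension

Let $p=2m$. By (G2), each dyadic block $R^2<\lambda_j\le4R^2$ contributes $O(1)$ to $\sum_j\lambda_j^{-m}\phi_j(x)^2$. Summing over blocks gives

$$
\int(G_\Lambda-G_R)^2(x,y)\,d\omega(y)\le\sum_{\lambda_j>R^2}\lambda_j^{-2m}\phi_j(x)^2\le CR^{-p},\qquad1\le R\le\Lambda\le\infty. \tag{S.1}
$$

**Lemma S1.** *(a) Uniformly in $x,y$ and $1\le\Lambda\le\infty$,*

$$
G_\Lambda(x,y)=\frac{2p}\kappa\log\frac1{d+1/\Lambda}+O(1).
$$

*In particular $G_\Lambda\ge-C$.*

*(b) Let $\nu$ be a finite signed measure and $u=G\nu/(2\tau)$. If $e^u\in L^1$, then $\nu\{y\}\le\kappa\tau$ for every $y$.*

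*Proof.* (a) By (G1) and the spectral gap,

$$
\frac1{\Gamma(m)}\int_{\Lambda^{-2}}^\infty t^{m-1}\Big(P_t(x,y)-\frac1V\Big)dt=\frac1{(4\pi)^m\Gamma(m)}\int_{\Lambda^{-2}}^1e^{-d^2/4t}\,\frac{dt}t+O(1).
$$

The last integral is $-2\log(d+1/\Lambda)+O(1)$, and $2/\{(4\pi)^m\Gamma(m)\}=2p/\kappa$.

The left side has spectral multiplier $\lambda^{-m}Q(\lambda/\Lambda^2)$, where $Q(z)=\Gamma(m)^{-1}\int_z^\infty t^{m-1}e^{-t}dt$. We have $|Q(z)-1_{\{z\le1\}}|\le C\min(z^m,1/z)$, which is summable over dyadic blocks. By Cauchy–Schwarz on each block, the left side differs from $G_\Lambda$ by $O(1)$.

(b) The average of $\log d(\cdot,z)$ over $B(y,r)$ is $\log(r+d(y,z))+O(1)$. By (a) and dominated convergence, the average of $u$ over this ball is

$$
\Big(\frac{p\,\nu\{y\}}{\kappa\tau}+o(1)\Big)\log\frac1r\qquad(r\to0).
$$

By Jensen's inequality the same average is at most $p\log(1/r)+O(1)$. ∎

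**Lemma S2.** *Fix the sample and $\tau$. Let $f_k=e^{v_k}$ be densities and let $\Lambda_k\to\infty$. Suppose that*

$$
v_k-\bar v_k-G_{\Lambda_k}(\mu_n-f_k)/(2\tau)\to0\quad\text{in }L^2 .
$$

*Then, along a subsequence, $f_k\omega\to\nu$ weakly and*

$$
f_k\to f_*=\exp\{c_*+G(\mu_n-\nu)/(2\tau)\}\quad\text{a.e.},
$$

*for some $c_*\in[-\infty,\infty)$. Moreover $f_*\omega\le\nu$. If $c_*>-\infty$, then $\nu\{x_i\}\ge1/n-\kappa\tau$ for all $i$.*

*Proof.* Choose a subsequence with $f_k\omega\to\nu$ and $\bar v_k\to c_*$. For fixed $R$ we have $G_R(\mu_n-f_k)\to G_R(\mu_n-\nu)$. By (S.1) and Minkowski's inequality, the remaining frequencies are uniformly small in $L^2$ when $R$ is large. Hence $v_k-\bar v_k\to G(\mu_n-\nu)/(2\tau)$ in $L^2$, and almost everywhere along a further subsequence. Fatou's lemma gives $f_*\omega\le\nu$, and Lemma S1(b) gives the last claim. ∎

**Remark S1.** The objective is unbounded whenever $p\ge2m$. For $p=2m$, take $v=cG_\Lambda(\cdot,x_1)$ with $c>0$ small. Then $\mathcal L(v)=(c/n-\tau c^2)G_\Lambda(x_1,x_1)+O(1)\to\infty$. For $p>2m$, take a bump of arbitrary height at $x_1$ and shrink its support.

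### S1.2 Proof of Theorem 1

Constants here may depend on the sample and on $\tau$. The score equation reads

$$
v_\Lambda=\bar v_\Lambda+\frac1{2\tau}G_\Lambda\mu_n-\frac1{2\tau}G_\Lambda f_\Lambda. \tag{S.2}
$$

Since $G_\Lambda\ge-C$ and $\bar v_\Lambda\le-\log V$, Lemma S1 gives

$$
f_\Lambda(x)\le C\prod_i\big(d(x,x_i)+1/\Lambda\big)^{-\gamma}. \tag{S.3}
$$

*(a)* Let $\nu$ be a weak limit point, and pass to a subsequence as in Lemma S2. By (S.3) and dominated convergence away from the sample, $\nu=f_*\omega+\sum_i\nu_i\delta_{x_i}$. Put $\nu_*=(1/n-\kappa\tau)_+$.

Suppose that $\nu_i>\nu'>\nu_*$ for some $i$ and some number $\nu'$. Choose $r_\Lambda$ so that $B(x_i,r_\Lambda)$ has $f_\Lambda$-mass exactly $\nu'$. Since $\nu_i>\nu'$, we have $r_\Lambda\to0$.

If $r=d(x,x_i)\ge r_\Lambda$, every point of that ball lies within $2r$ of $x$. Therefore

$$
G_\Lambda f_\Lambda(x)\ge\nu'\,\frac{2p}\kappa\log\frac1{r+1/\Lambda}-C .
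$$

By (S.2), for such $x$ in a fixed small neighborhood of $x_i$,

$$
f_\Lambda(x)\le Cr^{-\gamma'},\qquad\gamma'=\frac{p\,(1/n-\nu')_+}{\kappa\tau}<p .
$$

So $B(x_i,\delta)$ has $f_\Lambda$-mass at most $\nu'+C\delta^{p-\gamma'}$. Letting $\Lambda\to\infty$ and then $\delta\to0$ gives $\nu_i\le\nu'$, a contradiction.

Hence $\nu_i\le\nu_*$ for all $i$, and $\sum_i\nu_i<1$. It follows that $f_*\ne0$, so $c_*>-\infty$. Lemma S2 now gives $\nu_i\ge\nu_*$.

*(b)* If $\kappa n\tau\ge1$, then $\nu=f_*\omega$ by (a), and $\log f_*$ solves (2) by Lemma S2. Conversely, any solution has the form $v=\bar v+G(\mu_n-e^v)/(2\tau)$. Lemma S1(b) then gives $1/n\le\kappa\tau$.

*(c)* Now $\gamma<p$. Since $G\ge-C$, any solution satisfies $e^v\le C\prod_id(\cdot,x_i)^{-\gamma}$, so $e^v\in L^q$ for some $q>1$. By Hölder's inequality $Ge^v$ is bounded, which gives the two-sided estimate.

By (G4) and duality, $L^q\subset H^{-m}$. For two solutions,

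$$
0\le\langle e^{v_1}-e^{v_2},v_1-v_2\rangle=-\frac1{2\tau}\,|e^{v_1}-e^{v_2}|_{-m}^2 .
$$

Hence they coincide. Every sequence $\Lambda\to\infty$ therefore has a subsequence along which $f_\Lambda\to f_\infty$ almost everywhere. Scheffé's lemma gives convergence in $L^1$. ∎

### S1.3 Trained Networks and Proof of Proposition 1

Put $\ell=\log(1/\varepsilon)$. The next lemma holds in every dimension.

**Lemma S3.** *There are an integer $k\ge m$ and constants $C,\varepsilon_0$, depending only on $\Omega,m,\eta,L$, such that the following holds for $\varepsilon\le\varepsilon_0$. Every network has $\mathcal L_\varepsilon(\theta)\le C\ell$. Every $\varepsilon$-trained network $v=v_\theta$ satisfies*

*(i) $\int e^v=1$ and $\langle S(v),v\rangle\ge0$;*

*(ii) $\tau|v|_m^2\le C\ell$ and $|v|_{2m}\le\varepsilon^{-C}$;*

*(iii) $|\langle S(v),\varphi\rangle|\le C(1+\tau)\sqrt\varepsilon\,\|\varphi\|_{H^k}$ for all smooth $\varphi$.*

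*Proof.* The Euclidean norm of an entrywise product of vectors is at most the product of their norms. The chain rule therefore bounds the derivatives of $v_\theta$ of order $j\ge1$ by $C_j(1+\|\theta\|)^{jL}$, whatever the widths.

A log-density with Lipschitz constant $Q$ stays within $1$ of its maximum on a ball of radius $1/(1+Q)$. Its maximum is thus at most $C+p\log(1+Q)$. Normalizing $e^{v_\theta}$ through the output bias can only increase $\mathcal L$, so every network satisfies

$$
\mathcal L_\varepsilon(\theta)\le C\log(2+\|\theta\|)-\tau|v_\theta|_m^2-\varepsilon\|\theta\|^2\le C'\ell. \tag{S.4}
$$

Together with (T1), this gives $\|\theta\|\le1/\varepsilon$ for small $\varepsilon$, and then (ii).

Condition (T2) gives $\langle S(v),1\rangle=0$ and $\langle S(v),v\rangle=2\varepsilon\|W^{(L)}\|_F^2$, which proves (i).

For (iii), let $\varsigma$ be the $(L-1)$-fold iterate of the sine, and let $\psi=\varsigma(w\cdot\eta+b)$. A path with unit interior weights adds $t\psi$ to $v$ and adds $|w|^2+L-2+t^2$ to $\|\theta\|^2$. We have $e^z-1-z\le z^2$ for $|z|\le1$. So for $|t|\le1$, (T3) implies

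$$
t\langle S(v),\psi\rangle-t^2-\tau t^2|\psi|_m^2-\varepsilon(|w|^2+L-2+t^2)\le\varepsilon .
$$

Taking $t=\pm\sqrt\varepsilon$ yields

$$
|\langle S(v),\psi\rangle|\le C(1+\tau)\sqrt\varepsilon\,(1+|w|)^{2\lceil m\rceil}.
$$

The function $\varsigma$ is $2\pi$-periodic and has the sign of the sine, so its first Fourier coefficient is nonzero. Integrating against $e^{-ib}\,db$ gives the same bound with $\psi$ replaced by $e^{iw\cdot\eta}$.

Because $\eta$ is an embedding, a tubular neighborhood lets us write $\varphi=\tilde\varphi\circ\eta$. Here $\tilde\varphi$ is supported in a fixed compact subset of $\mathbb R^K$, and $\|\tilde\varphi\|_{C^j}\le C_j\|\varphi\|_{C^j}$. Fourier inversion of $\tilde\varphi$, as in Barron (1993), bounds $|\langle S(v),\varphi\rangle|$ by $C(1+\tau)\sqrt\varepsilon\,\|\varphi\|_{C^j}$ with $j=2\lceil m\rceil+K+1$. Sobolev embedding gives (iii). ∎

*Proof of Proposition 1.* At fixed width, $\mathcal L_\varepsilon$ is continuous and is periodic in the hidden biases. By (S.4) it tends to $-\infty$ as $\|\theta\|\to\infty$. For bounded weights it also tends to $-\infty$ as $|b^{(L)}|\to\infty$. Hence its maximum $M_H$ is attained.

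The sequence $M_H$ is nondecreasing and lies in $[-1-\log V,\,C\ell]$. A maximizer satisfies (T1) and (T2). It satisfies (T3) unless $M_{H+1}-M_H>\varepsilon$, which can occur at most $N_\varepsilon$ times. The same count proves (b). ∎

### S1.4 Proof of Theorem 2

Throughout this subsection, $a=1/(4k)$ and $\Lambda=\varepsilon^{-a}$. Applying Lemma S3(iii) to $\varphi-\bar\varphi$ gives

$$
|\langle S(v_\theta),\varphi\rangle|\le C(1+\tau)\,\varepsilon^{1/4}\,|\varphi|_m\qquad(\varphi\in E_\Lambda). \tag{S.5}
$$

If $p=2m$, Cauchy–Schwarz and (S.1) give $\|(I-\Pi_R)v\|_\infty\le CR^{-m}|v|_{2m}$. By Lemma S3(ii), there is a constant $a'\ge a$ such that $\Lambda'=\varepsilon^{-a'}$ satisfies

$$
\|(I-\Pi_{\Lambda'})v_\theta\|_\infty\le\varepsilon. \tag{S.6}
$$

Thus the network nearly solves the score equation below frequency $\Lambda$, and it has almost no content above $\Lambda'$. The next lemma controls the frequencies in between.

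**Lemma S4.** *Let $p=2m$. There is $\delta>0$, depending only on $\Omega,m,\eta,L$, with the following property. Let $f_0=e^{v_0}$ be any density with $\|v_0\|_{H^m}\le B$. Suppose that $\Lambda^{-m}\le\tau\le B$ and*

$$
Z:=|\Pi_{\Lambda'}(\mu_n-f_0)|_{-m}\le\delta\tau\sqrt\ell .
$$

*If $\varepsilon\le\varepsilon_0(B)$, every $\varepsilon$-trained network satisfies $D(f_\theta,f_\Lambda)\le\Lambda^{-m/2}$.*

*Proof.* Constants $C$ may depend on $B$. Let $v$ denote either $v_\theta$ or $v_\Lambda$. Both satisfy Lemma S3(i), (S.5) and (S.6). Put $u_0=\Pi_\Lambda v_0$. By concavity,

$$
\mathcal L(u_0)\le\mathcal L(v)+\langle S(v),u_0-v\rangle\le\mathcal L(v)+C\varepsilon^{1/4}.
$$

The functional $u\mapsto\langle f_0,u\rangle-\int e^u$ is maximal at $v_0$. By Taylor's formula and (G4), its deficit at $u_0$ is at most $C\|u_0-v_0\|_4^2\le C\Lambda^{-m}$. Also $\varepsilon^{1/4}\le\Lambda^{-m}\le\tau$. Using (S.6), we obtain

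$$
\tau|v|_m^2\le\tau B^2+\langle\mu_n-f_0,v-u_0\rangle+C\tau\le C\tau+Z(|v|_m+B).
$$

Hence $|v|_m\le C+2Z/\tau\le C+2\delta\sqrt\ell$.

By Lemma S1, $G_{\Lambda'}(x,x)\le C_1^2\ell$, where $C_1$ does not depend on $B$. Cauchy–Schwarz, as in Brezis and Gallouët (1980), gives

$$
v\le\bar v+C_1\sqrt\ell\,|v|_m+\varepsilon\le C\sqrt\ell+2C_1\delta\ell .
$$

Choose $\delta=am/(8C_1)$. For small $\varepsilon$ we then have $e^v\le\Lambda^{m/2}$, and so $\|e^v\|_2\le\Lambda^{m/4}$.

Finally, test both scores against $z=\Pi_\Lambda v_\theta-v_\Lambda\in E_\Lambda$:

$$
\langle f_\theta-f_\Lambda,z\rangle+2\tau|z|_m^2=-\langle S(v_\theta),z\rangle\le C\varepsilon^{1/4}\sqrt\ell .
$$

Since $\|(I-\Pi_\Lambda)v_\theta\|_2\le C\Lambda^{-m}\sqrt\ell$, for small $\varepsilon$,

$$
D(f_\theta,f_\Lambda)=\langle f_\theta-f_\Lambda,\ z+(I-\Pi_\Lambda)v_\theta\rangle\le C\sqrt\ell\,\big(\varepsilon^{1/4}+\Lambda^{-3m/4}\big)\le\Lambda^{-m/2}.\qquad∎
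$$

*Proof of Theorem 2.* Write $v=v_\theta$ and $f=f_\theta$.

*(a)* Here $H^m$ embeds compactly in $C(\Omega)$. Condition (T1) gives $\tau|v|_m^2\le\langle\mu_n,v-\bar v\rangle\le C|v|_m$. Since $\int e^v=1$, the networks are bounded in $H^m$. By Lemma S3(iii), every limit point has zero score. By strict concavity it is the maximizer.

*(b)* Take the uniform density as the reference density in Lemma S4. By Lemma S1, as $\varepsilon\to0$,

$$
Z^2=\frac1{n^2}\sum_{i,j}G_{\Lambda'}(x_i,x_j)=\frac{2pa'}{\kappa n}\,\ell+O(1). \tag{S.7}
$$

If $n\tau^2$ exceeds a large enough constant, then Lemma S4 applies for small $\varepsilon$, and also $\kappa n\tau>1$. Theorem 1(c) then gives $f\to f_\infty$ in $L^1$.

Now let $\tau$ be arbitrary. Applying (S.5) to $\varphi=G_\Lambda(x,\cdot)$, and using Lemma S3(ii),

$$
\Pi_\Lambda v=\bar v+\frac{G_\Lambda(\mu_n-f)}{2\tau}+o(1)\ \text{ uniformly},\qquad\|(I-\Pi_\Lambda)v\|_2^2=O(\ell\Lambda^{-2m}). \tag{S.8}
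$$

So Lemma S2 applies. Either $f_*=0$, or the atoms of $\nu$ have total mass at least $1-\kappa n\tau$. In both cases $\int f_*\le\kappa n\tau$, which is the lower bound in (3).

For the upper bound we may assume $\kappa n\tau>1$, as it is otherwise trivial. Lemma S3(i) and (S.6) give

$$
\int f\log f\le\langle\mu_n,v\rangle-2\tau|v|_m^2\le C+Z|v|_m-2\tau|v|_m^2\le C+\frac{Z^2}{8\tau}.
$$

By (S.7) and $f\log f\ge-1$, the set $\{f>\Lambda^m\}$ has $f$-mass at most $C/(n\tau)+o(1)$. By (S.8), the set where $f\le\Lambda^m$ and $|(I-\Pi_\Lambda)v|>1$ has $f$-mass $O(\ell\Lambda^{-m})$.

Outside these two sets, (S.8) bounds $f$ by a fixed multiple of the integrable function $\prod_id(\cdot,x_i)^{-\gamma}$. The reverse Fatou lemma gives $\int f_*\ge1-C/(n\tau)$.

*(c)* Put $r=\varepsilon^a$. Mollify the indicator of the $r/2$-neighborhood of the sample at scale $r/4$. This gives a function $0\le\psi\le1$ that equals one on the sample, is supported within distance $r$ of it, and has $\|\psi\|_{C^j}\le C_jr^{-j}$.

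Hence $\|\psi\|_{H^j}\le C\sqrt n\,r^{p/2-j}$ for integers $j\ge0$, and for real $j\ge0$ by interpolation. By Lemma S3,

$$
\Big|\langle\mu_n,\psi\rangle-\int\psi f\Big|=|\langle S(v),\psi\rangle+2\tau\langle Av,\psi\rangle|\le C\sqrt n\,\Big\{(1+\tau)\varepsilon^{1/4}+\sqrt{\tau\ell}\;\varepsilon^{a(p/2-m)}\Big\}.
$$

Since $p>2m$, this proves the quantitative claim. The same estimate for a cutoff around a single $x_i$ shows that each observation receives limiting mass at least $1/n$. This proves weak convergence. ∎

### S1.5 Proof of Theorem 3

Constants may depend on $s$ and $B$, and in Steps 1–3 also on $T\ge1$. Put

$$
v_0=\log f_0,\qquad r_n=n^{-s/(s+m)}=n^{-2s/(2s+p)},\qquad R=\tau^{-1/p}.
$$

Then $1/(n\tau)\asymp R^{-2s}\asymp r_n$ and $n\tau^2\ge1$. By (G4), $f_0$ and $1/f_0$ are bounded in every $L^q$ with $q<\infty$.

We first treat $f_\Lambda$ for $n^{1/p}\le\Lambda<\infty$, so that $1\le R\le\Lambda$ for large $n$. The energy $|v_\Lambda|_m^2$ is not bounded uniformly in $\Lambda$, so we subtract the spikes before estimating it. Define

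$$
b=\frac1{2\tau}(G_\Lambda-G_R)(\mu_n-f_0),\qquad\zeta=\Pi_R(\mu_n-f_0),\qquad z=b-(I-\Pi_\Lambda)v_0 .
$$

*Step 1: moments.* Let $\mathcal K$ be either of the symmetric kernels $(G_\Lambda-G_R)/2$ and $\tau\Pi_R$. The function $X=\tau^{-1}\mathcal K(\mu_n-f_0)$ is then $b$ or $\zeta$, respectively.

By Lemma S1, (S.1) and (G2), we have $|\mathcal K|\le C+C\log\{1+1/(Rd)\}$ and $\int\mathcal K^2(x,\cdot)\le C\tau$. Splitting the integral at $d=1/R$ gives

$$
\int|\mathcal K(x,\cdot)|^j\le C^j\,j!\,\tau\qquad(j\ge2).
$$

Put $M_j(x)=\int|\mathcal K(x,\cdot)|^jf_0$. Rosenthal's inequality gives

$$
\mathbb E|X(x)|^j\le C_j\Big\{\Big(\frac{M_2(x)}{n\tau^2}\Big)^{j/2}+\frac{nM_j(x)}{(n\tau)^j}\Big\}.
$$

Schur's test gives $\|M_2\|_{j/2}\le C\tau\|f_0\|_{j/2}$, and Fubini's theorem gives $\int M_j\le C_j\tau$. Therefore

$$
\mathbb E\|X\|_j^j\le C_j(n\tau)^{-j/2}. \tag{S.9}
$$

By Cauchy–Schwarz we also have $M_j(x)\le C^jj!$. For fixed real $q$ and large $n$, it follows that

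$$
\log\mathbb Ee^{qX(x)}\le n\sum_{j\ge2}\Big(\frac{C|q|}{n\tau}\Big)^j\le\frac{Cq^2}{n\tau^2}\le Cq^2 .
$$

The deterministic part of $z$ is bounded in $H^m$. By (G4) it satisfies $\|(I-\Pi_\Lambda)v_0\|_4^2\le C\Lambda^{m-2s}\le Cr_n$, where the last step uses $(2s-m)/(2m)\ge s/(s+m)$. Thus $\mathbb E\|z\|_4^4\le Cr_n^2$ and $\mathbb E\int e^{16|z|}\le C$.

Let $\zeta'=\zeta\,1_{\{|\zeta|>f_0/8\}}$, so that $\zeta'^2\le64\zeta^4/f_0^2$. Cauchy–Schwarz and (S.9) now give

$$
\mathbb E\int f_0z^2e^{4|z|}+\mathbb E\|z\|_2^2+\mathbb E\int\frac{\zeta^2}{f_0}\le Cr_n,\qquad\mathbb E\|\zeta'\|_2^2\le Cr_n^2. \tag{S.10}
$$

*Step 2: an energy identity.* Put $u=v_\Lambda-v_0$ and $w=u-z=v_\Lambda-\Pi_\Lambda v_0-b\in E_\Lambda$. Write

$$
D=D(f_\Lambda,f_0)=\int f_0\Psi(u),\qquad\Psi(u)=u(e^u-1)\ge\tfrac12\min(u^2,|u|).
$$

Note that $2\tau Ab=(\Pi_\Lambda-\Pi_R)(\mu_n-f_0)$ and that $z\perp E_R$. The equation $\langle S(v_\Lambda),w\rangle=0$ therefore becomes

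$$
D+2\tau|w|_m^2=\int f_0(e^u-1)z+\langle\zeta,u\rangle-2\tau\langle Av_0,w\rangle. \tag{S.11}
$$

*Step 3: estimating the right side.* We use two scalar inequalities:

$$
(e^u-1)z\le\tfrac14\Psi(u)+4z^2e^{4|z|},\qquad yu\le\tfrac14\Psi(u)+2y^2\quad\text{for }|y|\le\tfrac18. \tag{S.12}
$$

For the first, consider $|u|\ge4|z|$ and $|u|<4|z|$ separately. For the second, consider $|u|\ge1$ and $|u|<1$. Apply the second with $y=(\zeta-\zeta')/f_0$. The first two terms on the right of (S.11) are then at most

$$
\frac D2+4\int f_0z^2e^{4|z|}+2\int\frac{\zeta^2}{f_0}+\|\zeta'\|_2\|u\|_2 .
$$

If $s=m$, the last term of (S.11) is at most $\tau|w|_m^2+\tau B^2$, and $\tau\asymp r_n$.

If $s>m$, split $v_0$ at frequency $R$. The high part contributes at most $\tau|w|_m^2+B^2R^{-2s}$. The low part contributes $\langle\zeta_0,u\rangle$, where $\zeta_0=-2\tau A\Pi_Rv_0$. Since $s\le2m$, we have $\|\zeta_0\|_2\le2BR^{-s}$, and so $\|\zeta_0\|_\infty\le CR^{m-s}\to0$. Now $f_0\ge c$ by Sobolev embedding, so (S.12) gives $\langle\zeta_0,u\rangle\le D/4+Cr_n$.

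In both cases,

$$
\tfrac14D+\tau|w|_m^2\le\Xi+\|\zeta'\|_2\|u\|_2,\qquad\Xi\ge0,\quad\mathbb E\,\Xi\le Cr_n .
$$

To bound $\|u\|_2$, note the three estimates

$$
\|u-\bar u\|_2\le C|w|_m+\|z\|_2,\qquad|\bar u|\le\int f_0|u|+\|f_0\|_2\|u-\bar u\|_2,\qquad\int f_0|u|\le1+2D .
$$

They give $\|u\|_2\le C_2(1+D+|w|_m+\|z\|_2)$. On the event $\{C_2\|\zeta'\|_2\le1/8\}$, we absorb the terms in $D$ and $w$ and obtain

$$
\tfrac18D\le\Xi+C\|\zeta'\|_2(1+\|z\|_2)+C\|\zeta'\|_2^2/\tau .
$$

By (S.10) and $r_n\le\tau$, the right side has expectation $O(r_n)$. The complementary event has probability $O(r_n^2)$. Hence $\mathbb E\,d_H^2(f_\Lambda,f_0)\le Cr_n$, uniformly in $\Lambda$. Theorem 1(c) and bounded convergence extend this to $\Lambda=\infty$.

*Step 4: networks.* Take $\Lambda=\varepsilon^{-a}$ and $\Lambda'=\varepsilon^{-a'}$ as in Section S1.4, and let $C_0=2/(am)$. Then $\Lambda^m\ge n^2$ and $\ell\ge\log n$.

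The variable $Z$ of Lemma S4 is the supremum of $\langle\mu_n-f_0,\varphi\rangle$ over mean-zero $\varphi\in E_{\Lambda'}$ with $|\varphi|_m\le1$. These functions satisfy $\|\varphi\|_\infty\le C\sqrt\ell$ by Lemma S1, and $\int\varphi^2f_0\le C$ by (G4). Moreover $\mathbb EZ^2\le n^{-1}\sup_xG_{\Lambda'}(x,x)\le C\ell/n$.

We use Talagrand's inequality in the form of Bousquet (2002). For a separable class bounded by $U$, with variances at most $\sigma_0^2$, it gives

$$
Z\le2\,\mathbb EZ+C\big(\sigma_0\sqrt{y/n}+Uy/n\big)
$$

with probability at least $1-e^{-y}$. Taking $y=\log n$ gives $Z\le C_3\sqrt{\ell/n}$ with probability at least $1-1/n$, where $C_3$ does not depend on $T$.

Let $T_0=\max(1,C_3/\delta)$. Since $\tau\ge Tn^{-1/2}$, Lemma S4 applies on this event and gives $d_H^2(f_\theta,f_\Lambda)\le1/n$. The triangle inequality completes the upper bound.

*Step 5: lower bound.* This is the standard hypercube construction. Put $\delta_n=n^{-1/(2s+p)}$. Choose a number of order $\delta_n^{-p}$ of mean-zero bumps $\psi_j$ with disjoint supports, $\|\psi_j\|_2^2\asymp\delta_n^p$ and $\|\psi_j\|_{C^i}\le C_i\delta_n^{-i}$. Consider the densities

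$$
f=V^{-1}\Big(1+c\,\delta_n^s\sum_j\pm\psi_j\Big).
$$

They satisfy $\|\log(Vf)\|_{C^i}\le C_ic\,\delta_n^{s-i}$. By interpolation they lie in $\mathcal F(s,B)$ when $c$ is small. Two densities that differ in one sign are at squared Hellinger distance of order $c^2/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a maximal risk of order at least $\delta_n^{-p}/n=r_n$. ∎

### S1.6 Proof of Theorem 4

*Step 1: a duality bound.* For every smooth positive density $f$ and every $v\in E_\Lambda$,

$$
\mathrm{KL}(f\,\|\,f_\Lambda)\le\underbrace{\int f(\log f-v)+\int e^v-1}_{\mathcal E_1}+\underbrace{\frac1{4\tau}\big|\Pi_\Lambda(\mu_n-f)-2\tau Av\big|_{-m}^2}_{\mathcal E_2}. \tag{S.13}
$$

Indeed, with $q=\Pi_\Lambda(\mu_n-f)$, completing the square gives, for $u\in E_\Lambda$,

$$
\mathcal L(u)=\langle f,u\rangle-\int e^u+\frac{|q|_{-m}^2-|q-2\tau Au|_{-m}^2}{4\tau}.
$$

Now use $\mathcal L(v_\Lambda)\ge\mathcal L(v)$. We will construct $f$ and $v$ with $\mathbb E(\mathcal E_1+\mathcal E_2)\le o(1)$.

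*Step 2: a localized spike.* The assumptions give $\Lambda^{p-2m}\le Cn\log\Lambda$. Hence

$$
h\asymp h^*\asymp\log n,\qquad\tau\Lambda^{2m}\asymp\frac{\Lambda^p}{nh}\ge\frac{n^{c_0}}h .
$$

Put $r=n^{c_1}/\Lambda$, with $c_1>0$ so small that $nr^p$ and $\Lambda r^2$ are $O(n^{-c})$. Put $\delta=h^{-3/\min(1,\,p-2m)}$.

Take a smooth function $0\le\chi\le1$ supported in $[\delta,1-\delta]$, equal to one on $[2\delta,1-2\delta]$, with $\|\chi\|_{C^j}\le C_j\delta^{-j}$. Write $\chi$ also for the operator $\chi(\sqrt{-\Delta}/\Lambda)$, and $\chi_j$ for its eigenvalues. Let $k_1$ and $k_2$ be the kernels of $\chi A^{-1}$ and $\chi^2A^{-1}$.

Let $\Phi(y)=\mathbb E\cos(y\xi_1)$, where $\xi$ has density proportional to $|\xi|^{-2m}$ on the unit ball of $\mathbb R^p$. The variable $\xi_1$ is bounded and absolutely continuous, with variance $\sigma^2$. Therefore

$$
1-\tfrac12\sigma^2y^2\le\Phi(y)\le1-c\min(y^2,1),\qquad\Phi(y)=1-\tfrac12\sigma^2y^2+O(y^4).
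$$

Integrating (G2) by parts in $\Lambda$ gives $G_\Lambda(x,y)=g\{\Phi(\Lambda d)+O(n^{-c})\}$ for $d\le r$. It also gives

$$
\sum_{0<\lambda_j\le\Lambda^2}(1-\chi_j)\lambda_j^{-m}\phi_j(x)^2\le Cg(\delta^{p-2m}+\delta+n^{-c})\le Cgh^{-3}. \tag{S.14}
$$

Both $k_1$ and $k_2$ are $O(g)$. By (S.14), Cauchy–Schwarz and (G3) with $M$ large,

$$
\frac{k_1}g=\Phi(\Lambda d)+O(h^{-3})\quad(d\le r),\qquad|k_1|+|k_2|\le gn^{-3}\quad(d\ge r). \tag{S.15}
$$

Let $\alpha=(1+o(1))\min(h,h^*)$, so that $\alpha\sigma^2\Lambda^2/2=(1+o(1))/(4t)$. Laplace's method gives, uniformly in $y\in\Omega$,

$$
\int_{B(y,r)}e^{\alpha k_1(\cdot,y)/g}=(1+o(1))\,e^\alpha(4\pi t)^{p/2}. \tag{S.16}
$$

Here the region $1/\Lambda\le d\le r$ contributes at most $Ce^{(1-c)\alpha}n^{pc_1}\Lambda^{-p}$. This is negligible after decreasing $c_1$, because $\alpha\asymp\log n$.

*Step 3: the trial pair.* Passing to subsequences, we may assume that one of two cases holds for all $n$.

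- If $h\le h^*$, set $\beta_n=0$ and $\alpha_i=h$.
- If $h>h^*$, set $\beta_n=1-(h^*-1)/h$, and define $\alpha_i$ by

$$
(1-\beta_n)f_0(x_i)\,e^{\alpha_i}(4\pi t)^{p/2}=\beta_n/n. \tag{S.17}
$$

In the second case $\beta_n\ge1/h$. In both cases $\beta_n\to\beta<1$ and, uniformly in $i$,

$$
\alpha_i=\min(h,h^*)+O(\log h)=(1-\beta_n)h+O(\log h).
$$

Let $\mathcal I$ index the observations that are farther than $2r$ from all others. Then $\mathbb P(i\notin\mathcal I\mid x_i)\le Cnr^p$. Put $B_i=B(x_i,r)$ and define

$$
f=f_1+\beta_nP_t\mu_n,\qquad f_1=f_0-\beta_nP_tf_0,
$$

$$
v=\Pi_\Lambda\log f_0+\log(1-\beta_n)+Y,\qquad Y=\sum_{i\in\mathcal I}\frac{\alpha_i}g\,k_1(\cdot,x_i).
$$

Since $f_0$ is smooth, $f_1=(1-\beta_n)f_0+o(1)$ and $v=\log f_1+Y+o(1)$ uniformly. In particular, $f$ is a positive density for large $n$.

By (S.15), $Y=\alpha_ik_1(\cdot,x_i)/g+o(1)$ on $B_i$ for $i\in\mathcal I$, and $Y=o(1)$ elsewhere. Thus $|Y|\le Ch$ and $\int|Y|\to0$. By (G1), $P_t(\cdot,x_i)$ has mass $O(1/n)$ outside $B_i$. The set $\bigcup_iB_i$ has volume $O(n^{-c})$.

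*Step 4: the term $\mathcal E_2$.* Put $\omega_i=1-\beta_n-\alpha_i/h$ for $i\in\mathcal I$, and $\omega_i=1-\beta_n$ otherwise. We have $\mu_n-f=(I-\beta_nP_t)(\mu_n-f_0)$ and $2\tau/g=1/(nh)$. So $\Pi_\Lambda(\mu_n-f)-2\tau Av$ equals

$$
\big[\Pi_\Lambda(I-\beta_nP_t)-(1-\beta_n)\chi\big](\mu_n-f_0)\ +\ \frac1n\sum_i\omega_i\,\chi\delta_{x_i}\ -\ (1-\beta_n)\chi f_0\ -\ 2\tau A\Pi_\Lambda\log f_0 .
$$

We bound $\tau^{-1}\mathbb E|\cdot|_{-m}^2$ for each of the four terms.

1. On $E_\Lambda$, the first operator has multiplier $(1-\beta_n)(1-\chi_j)+\beta_n(1-e^{-t\lambda_j})$, and $t\Lambda^2=O(1/h)$. By independence and (S.14), it contributes $O\{g/(n\tau h^2)\}=O(1/h)$.
2. The second term contributes $(n^2\tau)^{-1}\mathbb E\sum_{i,j}\omega_i\omega_jk_2(x_i,x_j)$. The diagonal terms with $i\in\mathcal I$ give $O\{(\log h)^2/h\}$. The other pairs at distance at most $2r$ number $O(n^2r^p)$ in expectation, and give $O(hnr^p)$. The remaining pairs give $O(h/n^2)$, by (S.15).
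3. The third term contributes at most $C\tau^{-1}(\delta\Lambda)^{-2m}\to0$.
4. The fourth term contributes $O(\tau)$.

Hence $\mathbb E\,\mathcal E_2\to0$.

*Step 5: the term $\mathcal E_1$.* Let $i\in\mathcal I$. By (S.16), the integral $\int_{B_i}e^v$ is $O(h^{-p/2}/n)$ when $h\le h^*$, and is $(1+o(1))\beta_n/n$ when $h>h^*$. The rest of $\Omega$ contributes at most $1-\beta_n+o(1)$. Therefore $\int e^v\le1+o(1)$.

Next, since $\log(1+y)\le\sqrt y$,

$$
\int f_1(\log f-v)\le C\int\sqrt{P_t\mu_n}+C\int|Y|+o(1)=o(1).
$$

The last step is Cauchy–Schwarz on $\bigcup_iB_i$ and on its complement.

It remains to bound $\mathbb E\int P_t(\cdot,x_i)(\log f-v)$ in the case $h>h^*$. With $d=d(x,x_i)$, put

$$
v_i(x)=\log\frac{\beta_n}{n(4\pi t)^{p/2}}-\frac12\alpha_i\sigma^2\Lambda^2d^2 .
$$

If $i\in\mathcal I$ and $x\in B_i$, then (S.15), (S.17) and the lower bound on $\Phi$ give $v(x)\ge v_i(x)-o(1)$. Otherwise we still have $v\ge v_i-Ch$. These exceptions contribute $O(hnr^p+h/n)=o(1)$ to the expected integral.

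By Jensen's inequality, $\mathbb E[\log f(x)\mid x_i]\le\log\{C+\beta_nP_t(x,x_i)/n\}$. Using (G1) and $nt^{p/2}/\beta_n\to0$, we obtain

$$
\mathbb E[\log f(x)-v_i(x)\mid x_i]\le\log\big(e^{-d^2/4t}+o(1)\big)+(1+o(1))\frac{d^2}{4t}.
$$

The right side tends to zero uniformly for bounded $d^2/t$, and it is at most $C(1+d^2/t)$. By the Gaussian bound in (G1), its integral against $P_t(\cdot,x_i)$ is at most $o(1)$. Hence $\mathbb E\,\mathcal E_1\le o(1)$.

*Step 6: conclusion.* By (S.13) and Pinsker's inequality, $\mathbb E\|f_\Lambda-f\|_1\to0$. Also $\|f-(1-\beta)f_0-\beta P_t\mu_n\|_1\to0$, which proves the first claim. Finally, $P_t\mu_n$ concentrates on a set of vanishing volume, so $d_{TV}(P_t\mu_n,f_0)\to1$. Therefore $d_{TV}(f_\Lambda,f_0)\to\beta$ in probability. ∎
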